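# The Computational Cost of Kernel Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time needed to find globally optimal hyperparameters for a spectral mixture kernel. Known methods with a global guarantee take time exponential in the number of mixture components. For $n$ equally spaced observations, we maximize the exact Gaussian process log marginal likelihood to within $1/\mathrm{poly}(n)$ in time $n^{O(\log^2 n)}$, provided the number of components, the data and the parameter ranges are polynomially bounded. The same method computes the Bayesian evidence, samples from the hyperparameter posterior, and optimizes over all stationary kernels. It also solves the robust active tuning problem of Meyer and Musco in quasi-polynomial time. Under the Exponential Time Hypothesis, maximizing the likelihood requires superpolynomial time, and our dependence on the number of bits of precision is optimal up to logarithmic factors in the exponent. If observations may be missing, the problem is strongly NP-hard.

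## 1 Introduction

The kernel of a Gaussian process is usually chosen by maximizing the marginal likelihood over a parametric family [RW06]. For time series, one of the most expressive families is the Spectral Mixture (SM) kernel [WA13]:
$$
k_\theta(t)=\sum_{j=1}^q w_j\,k_{c_j,\sigma_j}(t),\qquad k_{c,\sigma}(t)=e^{-2\pi^2\sigma^2t^2}\cos(2\pi ct).
$$
The weight, mean and lengthscale $(w_j,c_j,\sigma_j)$ of each component lie in a box $\Theta=[0,1]\times[0,W]\times[m,M]$, so $\theta\in\Theta^q$. The resulting likelihood has many local optima and is notoriously difficult to maximize.

Meyer and Musco [MM20] asked whether the difficulty of tuning SM kernels is statistical or computational. They showed that few samples suffice, even under adversarial noise. Their procedure tries exponentially many kernels, and they left the computational question open. We study it in the following form.

**Problem 1.** *We are given observations $\mathbf y\in\mathbb R^n$ at times $0,\dots,n-1$, a noise level $\varepsilon>0$, a tolerance $\eta>0$, and $\lambda\in\{0,1\}$. For a positive semidefinite matrix $K$, let*
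$$
\mathcal L(K)=\mathbf y^\top(K+\varepsilon I)^{-1}\mathbf y+\lambda\log\det(K+\varepsilon I).
$$
*Let $K_\theta=[k_\theta(s-t)]_{s,t}$. Find $\tilde\theta\in\Theta^q$ with $\mathcal L(K_{\tilde\theta})\le\min_{\theta\in\Theta^q}\mathcal L(K_\theta)+\eta$.*

For $\lambda=1$, $\mathcal L$ is twice the negative log marginal likelihood, up to an additive constant. For $\lambda=0$, $\varepsilon\mathcal L$ is the optimal value of Kernel Ridge Regression (KRR).

We also consider the active problem of [MM20], for real signals. Write $\|x\|_T^2=\frac1T\int_0^Tx(t)^2dt$. Let $\|x\|_\theta$ be the norm in the reproducing kernel Hilbert space $\mathcal H_\theta$ of $k_\theta$. Its square is what [MM20] call the energy of $x$.

**Problem 2.** *Let $y$ be a signal and $z$ an arbitrary square-integrable noise function. After observing $y+z$ at chosen times in $[0,T]$, find $\tilde\theta\in\Theta^q$ whose KRR interpolant $\tilde y$ satisfies*
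$$
\|\tilde y-y\|_T^2\le O(1)\cdot\Big(\|z\|_T^2+\varepsilon\inf_{\theta\in\Theta^q}\|y\|_\theta^2\Big).
$$

We show that neither problem requires time exponential in $q$.

### 1.1 Prior work

In practice SM kernels are fitted by local search, or integrated out by nested sampling or quadrature [SLR20, HSOR21]. These methods come with no useful worst-case bound on the time to reach a global solution. The procedure of [MM20] enumerates $O(\frac Wm\log\frac Mm)^q$ kernels. Maximum likelihood over all stationary covariances goes back to [BLW82] and is also solved by local iterations.

Related problems have fast algorithms if the output may leave the model class. Cai, Chen, Shao and Wang [CCSW26] reconstruct a signal with $k$ frequencies in nearly linear time, but take time $\tilde O(k)^{O(k)}$ to output $k$ frequencies. Liu, Li and Moitra [LLM22] use local Taylor expansions and dynamic programming to fit univariate Gaussian mixtures, with a polylogarithmic factor more components. Neither work treats an objective that involves the inverse or determinant of a kernel matrix.

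We use several known ideas. Merging nearby states of a dynamic program is due to Ibarra and Kim [IK75]. It has been applied to subset selection with banded matrices [DK08, GHL24], in the latter case to build approximate decision diagrams. Guessing what crosses a cut is familiar from geometric approximation schemes [Aro98]. The compressibility of long-range interactions underlies the fast multipole method [GR87] and fast Toeplitz solvers [CGS+07]. Those solvers compress one matrix, whereas we compress an exponentially large family. Our reduction from Problem 2 to Problem 1 is a version of iterative hard thresholding [BD09, BCDH10].

### 1.2 Contributions

Let $b\ge2$ be an integer such that
$$
n,\ q,\ W,\ M,\ \|\mathbf y\|_2,\ \varepsilon,\ 1/\varepsilon,\ 1/\eta\ \le\ 2^b.
$$
Thus $b$ counts bits of range and precision. Polynomially bounded instances have $b=O(\log n)$. Let
$$
\Lambda=\min\{b,\ \log_2(n+b+1/m)\},
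$$
with $\Lambda=b$ when $m=0$.

- **Global optimization and integration.** We solve Problem 1 in time $2^{O(b^2\Lambda)}$, which is $n^{O(\log^2n)}$ for polynomially bounded instances (Theorem 3). We assume no separation between components and no model for the data. The algorithm represents the entire likelihood surface, so it also computes the evidence and samples from the posterior. We obtain similar bounds for the class of all stationary kernels (Corollary 2) and for Problem 2 (Corollary 4).

- **Lower bounds.** Under the Exponential Time Hypothesis (ETH), polynomially bounded instances of Problem 1 cannot be solved in time $n^{o(\log n/\log\log n)}$ (Theorem 5). When $n$ and $1/m$ are polynomial in $b$, our algorithm takes time $2^{O(b^2\log b)}$, and time $2^{o(b^2/\log b)}$ is impossible. With missing observations, even polynomially bounded instances are NP-hard.

## 2 Preliminaries

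Matrix norms are spectral norms. We write $\mathbf e_\xi=(e^{2\pi i\xi t})_{t=0}^{n-1}$, and $\mathbf 1_0$ for the first standard basis vector. Inputs are rational numbers with at most $2^{O(b)}$ bits. We freely enlarge $b$ by constant factors.

Differentiating along a segment shows that, for $K,K'\succeq0$,
$$
|\mathcal L(K)-\mathcal L(K')|\le\big(\|\mathbf y\|_2^2/\varepsilon^2+n/\varepsilon\big)\,\|K-K'\|. \tag{1}
$$

### 2.1 Spectra on a Grid

Let $\phi_\sigma$ be the centered Gaussian density with variance $\sigma^2$. On the integers, $k_{c,\sigma}$ has the 1-periodic spectral density
$$
\mu_{c,\sigma}(\xi)=\sum_{t\in\mathbb Z}k_{c,\sigma}(t)e^{-2\pi i\xi t}=\frac12\sum_{a\in\mathbb Z}\big(\phi_\sigma(\xi+a-c)+\phi_\sigma(\xi+a+c)\big).
$$
By periodicity and symmetry we may take $c\in[0,\frac12]$.

For $N\ge2$ we use the frequencies $\xi_j=\frac{2j-1}{4N}$, $j=1,\dots,N$, and the matrices
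$$
C_j=[\cos(2\pi\xi_j(s-t))]_{s,t}=\tfrac12\big(\mathbf e_{\xi_j}\mathbf e_{\xi_j}^*+\mathbf e_{-\xi_j}\mathbf e_{-\xi_j}^*\big).
$$
Summing the Fourier series over the $2N$ points $\pm\xi_j$ gives
$$
\frac1N\sum_{j=1}^N\mu_{c,\sigma}(\xi_j)\cos(2\pi\xi_jt)=\sum_{a\in\mathbb Z}(-1)^ak_{c,\sigma}(t+2Na). \tag{2}
$$

### 2.2 Toeplitz Inverses

We use the Gohberg–Semencul formula in its Christoffel–Darboux form.

**Imported Theorem 1** ([GS72]). *Let $\Sigma$ be a real symmetric positive definite $n\times n$ Toeplitz matrix, and let $\alpha(\xi)=\mathbf e_\xi^\top\Sigma^{-1}\mathbf 1_0$. If $\xi+\xi'\notin\mathbb Z$, then*
$$
\mathbf e_\xi^\top\Sigma^{-1}\mathbf e_{\xi'}=\frac{\alpha(\xi)\alpha(\xi')-e^{2\pi in(\xi+\xi')}\alpha(-\xi)\alpha(-\xi')}{(\Sigma^{-1})_{00}\,\big(1-e^{2\pi i(\xi+\xi')}\big)}.
$$

### 2.3 Universal Sampling

The next result is needed only for Problem 2.

**Imported Theorem 2** ([AKM+19], in the two-kernel form of [MM20, Appendix C.2]). *Let $m>0$ and $\varepsilon\le\frac12$. Let $\bar s=O(q(1+MT)\log\frac1\varepsilon)$, with $\bar s\ge2$, bound the statistical dimension of every $k_\theta$. Draw $s$ independent times $t_i$ from the universal sampling distribution for $\bar s$. Let $v_i$ be their importance weights, and put $S^\circ x=(v_ix(t_i))_{i\le s}$.*

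*Then $\sum_iv_i^2=O(\log\bar s)$, and $\mathbb E\|S^\circ x\|_2^2=\|x\|_T^2$ for every fixed $x$. For fixed $\theta,\theta'$, a sample size $s=O(\bar s\log\bar s\,\log(\bar s/\delta))$ ensures that, with probability $1-\delta$, all $x\in\mathcal H_\theta$ and $x'\in\mathcal H_{\theta'}$ satisfy*
$$
\big|\,\|S^\circ(x-x')\|_2^2-\|x-x'\|_T^2\,\big|\le\tfrac1{200}\big(\|x-x'\|_T^2+\varepsilon\|x\|_\theta^2+\varepsilon\|x'\|_{\theta'}^2\big). \tag{3}
$$

## 3 Technical Overview

We build a kernel matrix $\sum_jf_jC_j$ by choosing $f_1,f_2,\dots$ in order of frequency. If $\mathcal L$ were a sum over frequencies, as Whittle's approximation is, the cost of each choice would not depend on earlier choices. The exact objective has no such decomposition. On a finite window, $\mathbf e_\xi^*\mathbf e_{\xi'}$ decays only like $1/|\xi-\xi'|$, and the inverse and determinant couple all frequencies.

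We therefore record what later choices can see of earlier ones. After $f_1,\dots,f_j$ have been chosen, let
$$
\Sigma=\varepsilon I+\sum_{a\le j}f_aC_a.
$$
Let $X$ have the columns $\mathbf y$ and $\mathbf e_{\pm\xi_a}$ for $a>j$. The *signature* of the prefix $(f_1,\dots,f_j)$ is
$$
\big(\log\det\Sigma,\ X^*\Sigma^{-1}X\big).
$$
We compare signatures in the entrywise maximum norm. Prefixes with close signatures have close objective values under every common continuation, so only one of them needs to be kept.

To *trim* a finite list at scale $\delta$ means to keep a maximal $\delta$-separated sublist, and to assign each element to a kept element within distance $\delta$. It suffices to compute distances to accuracy $\delta/4$. We always have $\delta=2^{-O(b)}$, so finite precision affects only constants.

A signature has about $N^2$ entries, yet few signatures survive trimming. The reason is that the influence of the frequencies below a cut is described, above the cut, by a few analytic functions.

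For $x\in[0,\frac12]$, let $J_x^+=[x+\frac1{4N},\frac12]$ and $J_x^-=[0,x-\frac1{4N}]$. Let $\mathcal A_x^\pm(H)$ be the set of functions on $J_x^\pm$ that extend analytically, with modulus at most $H$, to every disc
$$
\{u\in\mathbb C:\ |u-\xi|\le|\xi-x|/4\},\qquad \xi\in J_x^\pm.
$$
The following is a multiscale form of the classical entropy bound for analytic functions [KT59].

**Claim 1.** *If $H\ge2\delta$, each of $\mathcal A_x^\pm(H)$ can be covered by $2^{O(\log N\cdot\log^2(H/\delta))}$ balls of radius $\delta$ in the supremum norm.*

Claim 1 is proved in Appendix A. We use it in two steps.

1. **Compressing the likelihood.** By Imported Theorem 1, a signature is determined by four such functions and three numbers. Hence only $2^{O(b^2\log N)}$ signatures survive at each cut.
2. **Compressing the kernel class.** Many Gaussians of different widths may overlap a cut. The tails of those centered on one side add up to a single such function on the other side. We guess the two tail functions and check the guesses as the sweep proceeds.

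## 4 Compressing the Likelihood

We first treat any class of spectra that can be described by a graph.

**Definition 1** (Trellis). *A trellis is a layered directed multigraph with one source, in which $N$ of the edge layers are active. Each edge of the $j$-th active layer carries a label $f_j\ge0$. A complete path $P$ runs from the source to the last layer and defines $K(P)=\sum_jf_jC_j$.*

> **Algorithm 1: Likelihood Compression**
>
> **input:** a trellis, the objective $\mathcal L$, and a scale $\delta$.
> **output:** a layered graph with a value at each final node.
>
> 1. Keep the empty path at the source.
> 2. Process the layers in order. For each node $v$, list all paths $Re$, where $R$ was kept in the previous layer and $e$ is an edge from the end of $R$ to $v$. Trim this list by signature at scale $\delta$.
> 3. Take the kept paths as the nodes of the output. Draw a copy of $e$ from $R$ to the kept path to which $Re$ was assigned.
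> 4. Give each kept complete path $R$ the value $\mathcal L(K(R))$.

**Theorem 1.** *Consider a trellis with $E$ edges whose depth and labels are at most $2^b$. For a suitable $\delta=2^{-O(b)}$, Algorithm 1 runs in time $E^{O(1)}2^{O(b^2\log N)}$. The complete paths of its output correspond bijectively, edge by edge, to those of the trellis. The copy of each complete path $P$ ends at a node whose value is within $2^{-b}$ of $\mathcal L(K(P))$.*

Theorem 1 is proved in Appendix A. It already handles the problem of [BLW82] for a single series with a noise floor and bounded variance.

**Corollary 2.** *In time $2^{O(b^3)}$, one can minimize $\mathcal L$ to within $\eta$ over all real stationary kernels with $k(0)\le1$.*

*Proof.* On the integers, every such kernel has the form $k(t)=\int_0^{1/2}\cos(2\pi\xi t)\,d\mu(\xi)$ for a measure of mass at most 1. Move the mass to the nearest points $\xi_j$, and round each resulting mass down to a multiple of $N^{-2}$. Each matrix entry changes by $O(n/N)$. By (1), some $N=2^{O(b)}$ makes the change in $\mathcal L$ at most $\eta/2$.

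The rounded spectra are the paths of a trellis whose nodes record the mass used so far. Apply Theorem 1 and return a path to a final node of least value. ∎

## 5 Tuning Spectral Mixture Hyperparameters

SM kernels with $q$ components can also be described by a trellis of quasi-polynomial size. We construct one in which each multiset of components has exactly one path. This lets us integrate as well as optimize.

**Theorem 3.** *Problem 1 can be solved deterministically in time $2^{O(b^2\Lambda)}$.*

*Moreover, let $\mathcal D\subset\Theta$ be a given set of at most $2^b$ components, with a given prior $\pi$. Within the same time bound, one can:*

1. *minimize $\mathcal L(K_\theta)$ over $\mathcal D^q$ to within $\eta$;*
2. *compute the evidence $\sum_{\theta\in\mathcal D^q}\pi^{\otimes q}(\theta)\,e^{-\mathcal L(K_\theta)/2}$ to within a factor $e^{\pm\eta}$;*
3. *sample $\theta\in\mathcal D^q$ so that every outcome has its posterior probability, to within a factor $e^{\pm\eta}$.*

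Theorem 3 is proved in Appendix B. An unknown noise level in $[2^{-b},2^b]$ can be tuned as well, by trying $2^{O(b)}$ values of $\varepsilon$.

In Problem 2 the sample times are irregular, so the kernel matrix is not Toeplitz. However, (3) shows that the sampled norm behaves like the norm on a fine regular grid, for differences of candidate interpolants. This reduces the sampled problem to a short sequence of regular ones.

**Corollary 4.** *Let $m>0$, $\varepsilon\le\frac12$ and $b=\lceil\log_2(q(2+WT+MT)/\varepsilon)\rceil$. Problem 2 can be solved with probability $0.99$ using $q^2(1+MT)\,b^{O(1)}$ nonadaptive samples and time $2^{O(b^3)}$.*

Corollary 4 is proved in Appendix C. Its sample size matches that of [MM20] up to logarithmic factors. The output has $q$ components, all in $\Theta$.

## 6 Hardness of Hyperparameter Tuning

We use ETH in its sparse form [IPZ01]: satisfiability of 3-CNF formulas with $\nu$ variables and clauses in total cannot be decided in time $2^{o(\nu)}$.

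**Theorem 5.** *Fix $\lambda\in\{0,1\}$ and $\eta=1$.*

1. *Under ETH, Problem 1 cannot be solved in time $2^{o(b^2/\log b)}$, even when $n,1/m\le b^{O(1)}$.*
2. *Under ETH, Problem 1 cannot be solved in time $n^{o(\log n/\log\log n)}$, even when $b=O(\log n)$.*
3. *If the observation times may be any subset of $\{0,\dots,n-1\}$, the problem is NP-hard even when $b=O(\log n)$.*

Theorem 5 is proved in Appendix D. Wave packets in the middle of the window force the $q$ components to select $q$ frequencies from a prescribed list. Data at the two ends make the selected frequencies interact. The interactions from the two ends cancel except for a few terms, which we can set freely. They produce the cost $\|\sum_{i\in S}\mathbf v_i\|_2^2$ of a vector subset sum instance. With $b$ bits of range, the instance can have about $b/\log b$ coordinates of $b$ bits each.

## 7 Conclusion

Meyer and Musco showed that tuning an SM kernel needs few samples. We have shown that, for equally spaced data, global tuning takes quasi-polynomial time, and that under ETH it cannot be done in polynomial time. The algorithm is not practical as it stands, and it improves on exhaustive search only when $q$ exceeds roughly $b\Lambda$.

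Two questions remain. For polynomially bounded instances, the exponent of $n$ lies between about $\log n$ and $\log^2n$. Also, our hard instances have a large $\varepsilon$, larger data, and a small relative gap. They do not rule out a polynomial-time algorithm for the constant-factor guarantee of Problem 2, or for data drawn from the model.

## A Likelihood Compression Bounds

*Proof of Claim 1.* Cover $J_x^\pm$ by $O(\log N)$ intervals of the form $|\xi-\xi_0|\le|\xi_0-x|/8$, with $\xi_0\in J_x^\pm$. Fix one of them and put $R=|\xi_0-x|/4$.

By Cauchy's estimate, each function in the class has an expansion $\sum_aa_a'((\xi-\xi_0)/R)^a$ with coefficients $|a'_a|\le H$. On the interval, $|\xi-\xi_0|/R\le\frac12$. Keeping $\lceil\log_2(4H/\delta)\rceil$ terms costs at most $\delta/2$. Rounding each kept coefficient to within $\delta/4$ costs at most another $\delta/2$. There are $(H/\delta)^{O(1)}$ choices per coefficient, which gives the bound. ∎

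Below, all labels lie in $[0,2^b]$ and $N\le2^b$. Hence $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|X\|$ are at most $2^{O(b)}$.

**Lemma 1.** *Suppose two prefixes of the same length have signatures within $\delta$. Extending both by the same labels gives objective values within $2^{O(b)}\delta$.*

*Proof.* The continuation adds $XZ^2X^*$ to $\Sigma$. Here $Z$ is diagonal, with entry $0$ for the column $\mathbf y$ and $\sqrt{f_a/2}$ for the columns $\mathbf e_{\pm\xi_a}$. Let $G=X^*\Sigma^{-1}X$, and give $\mathbf y$ the index $0$. The determinant lemma and the Woodbury identity give
$$
\log\det(\Sigma+XZ^2X^*)=\log\det\Sigma+\log\det(I+ZGZ),
$$
$$
\mathbf y^\top(\Sigma+XZ^2X^*)^{-1}\mathbf y=\big[G-GZ(I+ZGZ)^{-1}ZG\big]_{00}.
$$
On the segment between the two matrices $G$, we have $I+ZGZ\succeq I$ and $\|G\|,\|Z\|\le2^{O(b)}$. So both right-hand sides are $2^{O(b)}$-Lipschitz in the signature. Passing from the spectral norm to the entrywise norm costs a factor of at most $2N+1$. ∎

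**Lemma 2.** *Let $\delta=2^{-O(b)}$. Every $\delta$-separated set of signatures of prefixes of length $j$ has size $2^{O(b^2\log N)}$.*

*Proof.* For $j=0$ there is one signature. Otherwise let $x=\xi_j$.

For $\mathbf u\in\{\mathbf y,\mathbf 1_0\}$,
$$
\varepsilon\Sigma^{-1}\mathbf u=\mathbf u-(\Sigma-\varepsilon I)\Sigma^{-1}\mathbf u=\mathbf u-\sum_\zeta\beta_\zeta\mathbf e_\zeta,
$$
where $\zeta$ ranges over $\pm\xi_1,\dots,\pm\xi_j$ and $\sum_\zeta|\beta_\zeta|\le2^{O(b)}$. Summing geometric series, for $\xi\in J_x^+$ we obtain
$$
\varepsilon\,\mathbf e_\xi^\top\Sigma^{-1}\mathbf u=\mathbf e_\xi^\top\mathbf u-P_{\mathbf u}(\xi)+e^{2\pi in\xi}Q_{\mathbf u}(\xi), \tag{4}
$$
where
$$
P_{\mathbf u}(\xi)=\sum_\zeta\frac{\beta_\zeta}{1-e^{2\pi i(\xi+\zeta)}},\qquad
Q_{\mathbf u}(\xi)=\sum_\zeta\frac{\beta_\zeta e^{2\pi in\zeta}}{1-e^{2\pi i(\xi+\zeta)}}.
$$
Since $|\zeta|\le x<\xi\le\frac12$, the number $\xi+\zeta$ is at distance at least $\xi-x$ from the integers. On the disc of radius $(\xi-x)/4$ about $\xi$, its real part stays at distance at least $\frac3{16N}$ from the integers. Each denominator therefore has modulus $\Omega(1/N)$ there. Thus $P_{\mathbf u},Q_{\mathbf u}\in\mathcal A_x^+(2^{O(b)})$.

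Define the *fingerprint* of the prefix to be these four functions together with the three numbers $\log\det\Sigma$, $\mathbf y^\top\Sigma^{-1}\mathbf y$ and $(\Sigma^{-1})_{00}$. Suppose two fingerprints are within $\rho^2$, where $\rho\le\frac1{4N}$. We show that the signatures are within $2^{O(b)}\rho$.

Both $\Sigma$ and $\mathbf u$ are real, so replacing $\xi$ by $-\xi$ conjugates $\mathbf e_\xi^\top\Sigma^{-1}\mathbf u$. By (4), the two versions of this quantity differ by at most $2^{O(b)}\rho^2$ whenever $|\xi|\in J_x^+$. This handles the entries of the signature that involve $\mathbf y$. It also controls the function $\alpha$ of Imported Theorem 1.

The remaining entries are $\mathbf e_\xi^\top\Sigma^{-1}\mathbf e_{\xi'}$ with $\xi,\xi'\in\{\pm\xi_a:a>j\}$. Replacing $\xi'$ by $\xi'+\rho$ changes such an entry by at most $2^{O(b)}\rho$, and $|\xi'+\rho|\in J_x^+$. Because $\xi+\xi'$ is a multiple of $\frac1{2N}$, the number $\xi+\xi'+\rho$ is at distance at least $\rho$ from the integers. Also $(\Sigma^{-1})_{00}\ge1/\|\Sigma\|\ge2^{-O(b)}$. By Imported Theorem 1, the two shifted entries differ by at most $2^{O(b)}\rho^2/\rho$, as required.

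Choose $\rho=2^{-O(b)}$ so that the resulting bound is below $\delta$. Then $\delta$-separated signatures have $\rho^2$-separated fingerprints. Claim 1 bounds their number. ∎

*Proof of Theorem 1.* By Lemma 2, at most $2^{O(b^2\log N)}$ paths are kept at each node. A signature can be computed in time $2^{O(b)}$. This gives the running time.

A kept path $R$ has exactly one outgoing copy of each trellis edge that leaves its endpoint. This gives the bijection.

Let $P=e_1\cdots e_D$, and let its copy visit $R_0,\dots,R_D$. The paths $R_{i-1}e_i$ and $R_i$ end at the same trellis node and have signatures within $\delta$. By Lemma 1, the complete paths $R_{i-1}e_ie_{i+1}\cdots e_D$ and $R_ie_{i+1}\cdots e_D$ have objective values within $2^{O(b)}\delta$. Summing over $i$,
$$
|\mathcal L(K(P))-\mathcal L(K(R_D))|\le D\,2^{O(b)}\delta.
$$
This is at most $2^{-b}$ for a suitable $\delta=2^{-O(b)}$. ∎

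## B A Trellis for Spectral Mixtures

**Lemma 3.** *Let $\mathcal D\subset\Theta$ have at most $2^b$ elements. In time $2^{O(b^2\Lambda)}$ one can build a trellis with the following properties.*

- *Its depth and labels are at most $2^{O(b)}$, and $\log N=O(\Lambda)$.*
- *It has one inactive layer for each element of $\mathcal D$, whose edges specify that element's multiplicity. This gives a bijection between complete paths $P$ and multisets $\theta$ of $q$ elements of $\mathcal D$.*
- *Corresponding paths and multisets satisfy $\|K(P)-K_\theta\|\le2^{-b}$.*

*Proof.* **Discretizing the components.** Let $C$ be a large constant. Put
$$
\sigma_0=\max\{m,2^{-Cb}\},\qquad N=n+\lceil C\sqrt b/\sigma_0\rceil.
$$
Represent $(w,c,\sigma)\in\mathcal D$ by the nonnegative function
$$
g=\frac wN\,\mu_{c,\max\{\sigma,\sigma_0\}},
$$
with $c$ reduced to $[0,\frac12]$. Raising $\sigma$ changes each kernel entry by $O(n^22^{-2Cb})$. The terms with $a\ne0$ in (2) contribute $O(e^{-C^2b})$. So for any $q$ components, the sum $f$ of their functions satisfies
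$$
\Big\|\sum_jf(\xi_j)C_j-K_\theta\Big\|\le2^{-b-1}. \tag{5}
$$

For $\xi\in[0,\frac12]$, every Gaussian in $\mu_{c,\sigma}$ is centered at some distance $d\ge|\xi-c|$ from $\xi$. If $|u|\le d/4$, then
$$
\operatorname{Re}(d+u)^2\ge(3d/4)^2-(d/4)^2=d^2/2.
$$
Summing over the Gaussians, $|g|=O(1+1/\sigma_0)$ on the disc of radius $|\xi-c|/4$ about $\xi$. Hence $g\in\mathcal A_x^+(2^{O(b)})$ for every $x\ge c$, and $g\in\mathcal A_x^-(2^{O(b)})$ for every $x\le c$.

**Tails across a cut.** Merge the grid points and the elements of $\mathcal D$, sorted by their means, into one list at positions $x_1\le\dots\le x_D$. If entry $i$ is a component, let $g_i$ be its function and $a_i\in\{0,\dots,q\}$ its multiplicity. If it is a grid point, let $g_i=0$ and $a_i=0$. Define two vectors:

- $U_i$ is $\sum_{l\le i}a_lg_l$, evaluated at the grid points after entry $i$.
- $V_i$ is $\sum_{l>i}a_lg_l$, evaluated at the grid points among the first $i$ entries.

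We have $U_0=0$ and $V_D=0$, while $V_0$ and $U_D$ are empty vectors. Restricting to the appropriate coordinates,
$$
U_i=U_{i-1}+a_ig_i,\qquad V_{i-1}=V_i+a_ig_i. \tag{6}
$$
If entry $i$ is the grid point $\xi_j$, then $f(\xi_j)=U_{i-1}(\xi_j)+V_i(\xi_j)$.

Run the first recursion forward. At each step, extend every kept vector by every allowed multiplicity, and trim in the maximum norm at scale $\delta$. Separately, run the second recursion backward in the same way.

By induction, every kept vector is exactly the vector $U_i$ or $V_i$ of some multiplicities in $\{0,\dots,q\}$. All but at most one of its coordinates are values of a function in $\mathcal A_{x_i}^\pm(2^{O(b)})$. The remaining coordinate is at most $2^{O(b)}$. For $\delta=2^{-O(b)}$, Claim 1 shows that each kept list has size $2^{O(b^2\log N)}$.

**The trellis.** A node in layer $i$ is a triple $(U,V,p)$, consisting of two kept vectors for index $i$ and a count $p\le q$. Require $p=0$ in the first layer and $p=q$ in the last. For each allowed multiplicity $a$, join $(U,V',p)$ in layer $i-1$ to $(U',V,p+a)$ in layer $i$ if

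- the forward trimming assigned $U+ag_i$ to $U'$, and
- the backward trimming assigned $V+ag_i$ to $V'$.

If entry $i$ is the grid point $\xi_j$, the edge is active and has label $U(\xi_j)+V(\xi_j)\ge0$.

A sequence of multiplicities determines all the kept vectors $U$ from left to right, and all the kept vectors $V$ from right to left. So each sequence with sum $q$ has exactly one complete path.

The maps in (6) do not increase distances, so each trimming step adds at most $\delta$ to the error. Every label is therefore within $D\delta$ of $f(\xi_j)$. Since $\|C_j\|\le n$, taking $\delta=2^{-b-1}/(nND)$ and using (5) completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 3 and then Theorem 1, enlarging $b$ by constant factors. By (1), we obtain a layered graph of size $2^{O(b^2\Lambda)}$ with one complete path for each multiset $\theta$. That path ends at a value within $\eta/4$ of $\mathcal L(K_\theta)$. A path to a final node of least value proves part 1, with error $\eta/2$.

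For parts 2 and 3, give the weight $\pi_i^a/a!$ to each edge that assigns multiplicity $a$ to component $i$. Give active edges weight 1. Give a final node of value $L$ the weight $q!\,e^{-L/2}$.

The product of the weights along a path is then the unnormalized posterior mass of its multiset, to within a factor $e^{\pm\eta/8}$. One backward pass computes the total weight of the paths leaving each node. The total at the source estimates the evidence. A forward pass samples a path with probability proportional to its weight, and we output its components in uniformly random order.

Finally, the entries of $K_\theta$ are $2^{O(b)}$-Lipschitz in $\theta$. By (1), some grid $\mathcal D\subset\Theta$ with $2^{O(b)}$ points contains the components of an $\eta/2$-optimal solution to Problem 1. Apply part 1 to this grid. ∎

## C Robust Active Tuning

*Proof of Corollary 4.* Rescale time so that $T=1$.

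**A finite dictionary.** Let $\mathcal K_\theta$ be the integral operator of $k_\theta$ on $[0,1]$, and put $\bar y=y+z$. The continuous ridge objective has the optimal value
$$
\mathrm{OPT}(\theta)=\min_{x\in\mathcal H_\theta}\big(\|x-\bar y\|_T^2+\varepsilon\|x\|_\theta^2\big)=\varepsilon\langle\bar y,(\mathcal K_\theta+\varepsilon I)^{-1}\bar y\rangle_T.
$$
Choose a grid $\mathcal D\subset\Theta$ with $2^{O(b)}$ points such that every $\theta$ has some $\theta'\in\mathcal D^q$ with $|k_\theta-k_{\theta'}|\le\varepsilon/2$ on $[-1,1]$. Then $\mathcal K_{\theta'}+\varepsilon I\succeq\frac12(\mathcal K_\theta+\varepsilon I)$, so $\mathrm{OPT}(\theta')\le2\,\mathrm{OPT}(\theta)$.

Call $(\theta,x)$ a *candidate* if $\theta\in\mathcal D^q$ and $x\in\mathcal H_\theta$. There is a candidate $(\hat\theta,\hat x)$, independent of the samples, with
$$
\|\hat x-\bar y\|_T^2+\varepsilon\|\hat x\|_{\hat\theta}^2\le2\mathcal E,\qquad \mathcal E:=\|z\|_T^2+\varepsilon\inf_\theta\|y\|_\theta^2. \tag{7}
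$$

Draw $O(\bar s\log\bar s\cdot qb)$ samples. By Imported Theorem 2 and a union bound, (3) holds for all pairs of candidates with probability $0.995$. Put $\mathbf d=S^\circ\bar y$ and
$$
F^\circ(\theta,x)=\|S^\circ x-\mathbf d\|_2^2+\varepsilon\|x\|_\theta^2.
$$
By Markov's inequality, $F^\circ(\hat\theta,\hat x)\le400\mathcal E$ with probability $0.995$. Assume both events.

**Moving to a regular grid.** By the reproducing property, a function $x\in\mathcal H_\theta$ is bounded by $\sqrt q\,\|x\|_\theta$ and has Lipschitz constant at most $2\pi\sqrt q\,(W+M)\|x\|_\theta$.

Let $\|x\|_G^2=\frac1n\sum_{t=0}^{n-1}x(t/n)^2$. Define $S$ and $F$ like $S^\circ$ and $F^\circ$, with the same $\mathbf d$, but with $x$ evaluated at $\lfloor nt_i\rfloor/n$. For a sufficiently large $n=2^{O(b)}$, the two bounds above give $\|(S-S^\circ)x\|_2^2\le\frac\varepsilon2\|x\|_\theta^2$. Hence
$$
\tfrac12F\le F^\circ\le2F.
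$$
Together with (3), they also give, for any two candidates and $u=x-x'$,
$$
\big|\,\|Su\|_2^2-\|u\|_G^2\,\big|\le\tfrac1{100}\big(\|u\|_G^2+\varepsilon\|x\|_\theta^2+\varepsilon\|x'\|_{\theta'}^2\big)\le0.03\,\big(F(\theta,x)+F(\theta',x')\big). \tag{8}
$$
The second inequality follows from the first and from $\|Su\|_2^2\le2\|Sx-\mathbf d\|_2^2+2\|Sx'-\mathbf d\|_2^2$.

**The iteration.** We next find a candidate with $F\le2F_*$, where $F_*$ is the minimum of $F$ over candidates. This is trivial if $\mathbf d=0$, so normalize $\|\mathbf d\|_2=1$. Then
$$
1\ge F_*\ge\frac{\varepsilon}{\varepsilon+q\sum_iv_i^2}\ge2^{-O(b)}.
$$
Start from $x_0=0$. Let $(\theta_{k+1},x_{k+1})$ minimize, to within $\eta$, the surrogate
$$
Q_k(\theta,x)=F(\theta,x)+\|x-x_k\|_G^2-\|S(x-x_k)\|_2^2.
$$
The terms quadratic in $Sx$ cancel. Identifying functions with their values on the grid, $Q_k$ equals a constant plus
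$$
\|x-\mathbf p_k\|_G^2+\varepsilon\|x\|_\theta^2,\qquad \mathbf p_k=x_k+nS^\top(\mathbf d-Sx_k).
$$
The minimum of this expression over $x$ is $\varepsilon\,\mathbf p_k^\top(K_\theta+n\varepsilon I)^{-1}\mathbf p_k$, where $K_\theta$ is the kernel matrix on the regular grid. So each step is an instance of part 1 of Theorem 3 with $\lambda=0$.

Write $F_k=F(\theta_k,x_k)$. By (8), $|Q_k-F|\le0.03(F+F_k)$ at every candidate. Comparing the new iterate with a minimizer of $F$ gives
$$
0.97F_{k+1}\le1.03F_*+0.06F_k+\eta.
$$
Choose $\eta=2^{-O(b)}$ below $F_*/10$. Then $F_k=O(1)$ throughout, so $\|\mathbf p_k\|_2\le2^{O(b)}$ and each step takes time $2^{O(b^3)}$. After $O(b)$ steps, $F_k\le2F_*$.

**The error.** Undo the normalization. Let $\tilde\theta$ be the last $\theta_k$, and let $\tilde y$ minimize $F^\circ(\tilde\theta,\cdot)$. This is the KRR interpolant of the original samples, and
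$$
F^\circ(\tilde\theta,\tilde y)\le4F_*\le8F^\circ(\hat\theta,\hat x)=O(\mathcal E).
$$
As in (8), inequality (3) implies
$$
\|\tilde y-\hat x\|_T^2\le3\big(F^\circ(\tilde\theta,\tilde y)+F^\circ(\hat\theta,\hat x)\big)=O(\mathcal E).
$$
By (7) and the triangle inequality, $\|\tilde y-y\|_T^2=O(\mathcal E)$. ∎

## D Hardness Proofs

### D.1 Setup

Take a 3-CNF formula with $\nu$ variables and clauses in total, where $\nu$ is large. We begin with a form of the textbook reduction to subset sum.

Use one digit per variable and two digits per clause, a selector and a counter.

- Each literal gives an item. It has a 1 in its variable's digit and in the counter of each clause that contains it.
- Each clause gives three items. They have a 1 in its selector and, respectively, $0$, $1$ or $2$ in its counter.
- The target has a 1 in every variable digit and selector, and a 3 in every counter.

There are $d\le3\nu$ items and at most $2\nu$ digits. The formula is satisfiable exactly when some set of $q=\nu$ items sums to the target. Each digit sums to at most 6 over all items, so no carries occur in base 8.

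Let $B=\lceil\sqrt{\nu\log_2\nu}\,\rceil$. Pack the digits into $r=\lceil2\nu/B\rceil$ base-8 integers of $B$ digits each. Let $\mathbf v_i\in\mathbb Z^r$ be $q$ times item $i$, minus the target. Then the formula is satisfiable if and only if
$$
\sum_{i\in S}\mathbf v_i=0\quad\text{for some }S\text{ with }|S|=q.
$$

Lemmas 4 and 5 use only the following bounds:
$$
\log_2\nu\le B=o(\nu),\qquad r\log\nu=O(B),\qquad\|\mathbf v_i\|_2\le2^{O(B)}. \tag{9}
$$
Call a quantity *negligible* if it is at most $2^{-\Omega(\nu)}$. We write $\approx$ for equality up to a negligible error. Multiplication by $2^{O(B)}$ preserves negligibility.

Set $m=M=\sigma=\nu^{-16}$, $W=\frac12$ and $\ell=\nu^{18}$. Let $n$ be any multiple of 4 with $16\ell\le n\le2^{O(B)}$. We drop $\sigma$ from subscripts, and write $\mu_\theta=\sum_jw_j\mu_{c_j}$.

The *sites* are the frequencies $\zeta_i=\frac18+\frac i{4d}$ for $1\le i\le d$. For $|S|=q$, let $\theta_S$ place one component of weight 1 at each site in $S$.

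Let $\varepsilon=1/\omega$. The number $\omega=2^{-O(B)}$ is chosen in Lemma 5 and satisfies $\omega\le\sigma/(5q)$. Thus $\omega\|K_\theta\|\le\omega\sup\mu_\theta\le\frac15$. Define
$$
R_{\mathbf u}(\theta)=\mathbf u^\top(I+\omega K_\theta)^{-1}\mathbf u.
$$

Truncating the kernel at $|t|=\sqrt\nu/\sigma$, and the Neumann series after $\nu$ terms, causes negligible error. The resulting matrix has bandwidth less than $\ell$. So, uniformly in $\theta$ and for vectors of norm $2^{O(B)}$:

- **(L1)** If the supports of $\mathbf u$ and $\mathbf u'$ are at least $\ell$ apart, then $R_{\mathbf u+\mathbf u'}\approx R_{\mathbf u}+R_{\mathbf u'}$.
- **(L2)** If the support of $\mathbf u$ is at least $\ell$ from both ends, then $R_{\mathbf u}(\theta)\approx\int_0^1|\hat{\mathbf u}|^2/(1+\omega\mu_\theta)\,d\xi$, where $\hat{\mathbf u}(\xi)=\sum_tu_te^{-2\pi i\xi t}$.

### D.2 Forcing Components onto the Sites

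For $\mathbf a\in\mathbb R^d$ of norm $2^{O(B)}$ and $t_0\in\{n/4,n/2\}$, define the *packet*
$$
\mathbf z_{\mathbf a}(t)=\sum_ia_ik_{\zeta_i}(t-t_0),
$$
truncated to $|t-t_0|\le\ell$. The points $\pm\zeta_i$ are $\frac1{4d}$-separated modulo 1. Hence $|\hat{\mathbf z}_{\mathbf a}|^2\approx\sum_ia_i^2\mu_{\zeta_i}^2$.

Assign each component $j$ of $\theta$ to a nearest site, written $j\to i$, and let $u_j=c_j-\zeta_i$. Components assigned to other sites are at distance at least $\frac1{8d}$ from $\zeta_i$. So are all mirror images and periodic images. Their contributions at $\zeta_i$ are negligible.

Let $\psi(s)=s/(1+s)$. Then (L2) gives
$$
R_{\mathbf z_{\mathbf a}}(\theta)\approx\|\mathbf z_{\mathbf a}\|_2^2-\sum_ia_i^2\Gamma_i,\qquad
\Gamma_i=\frac12\int_{\mathbb R}\phi(\xi)^2\,\psi\Big(\frac\omega2\sum_{j\to i}w_j\phi(\xi-u_j)\Big)d\xi. \tag{10}
$$
Let $\gamma(w,u)$ be the value of $\Gamma_i$ when a single component, of weight $w$ and offset $u$, is assigned to site $i$. Put $\gamma_0=\gamma(1,0)$.

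**Lemma 4.** *Let $\mathbf y_0$ be the packet at $n/2$ with every $a_i=1$, and let $R_0=\|\mathbf y_0\|_2^2-q\gamma_0$. Up to negligible errors, $R_{\mathbf y_0}(\theta)\ge R_0$ for every $\theta$, with equality at every $\theta_S$.*

*Moreover, let $2^{-O(B)}\le\tau\le\frac1{10}$. If $R_{\mathbf y_0}(\theta)\le R_0+\omega^2\tau^2/2$, then, after reordering its components, $\theta$ is coordinatewise within $\tau$ of some $\theta_S$.*

*Proof.* Write $\psi(s)=s/2+\chi(s)$. On $[0,\frac15]$, the function $\chi$ is nonnegative and nondecreasing. By monotonicity and the Hardy–Littlewood rearrangement inequality, its contribution to $\gamma(w,u)$ is largest at $(w,u)=(1,0)$.

The contribution of $s/2$ is $\frac{\omega w}8e^{-u^2/(3\sigma^2)}\int\phi^3$, and $\int\phi^3=\Theta(\sigma^{-2})\ge8$. Therefore $\gamma_0\ge\omega$ and
$$
\gamma_0-\gamma(w,u)\ge\omega\big(1-we^{-u^2/(3\sigma^2)}\big). \tag{11}
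$$

By (10),
$$
R_{\mathbf y_0}(\theta)-R_0\approx\sum_j\big(\gamma_0-\gamma(w_j,u_j)\big)+\sum_i\Big(\sum_{j\to i}\gamma(w_j,u_j)-\Gamma_i\Big).
$$
The terms of the first sum are nonnegative by (11). Those of the second are nonnegative because $\psi$ is subadditive. All terms vanish at $\theta_S$. This proves the first statement.

Under the hypothesis of the second statement, every term is at most $\omega^2\tau^2$. By (11), $w_j\ge1-\tau^2$ and $|u_j|\le2\sigma\tau$ for every $j$.

It remains to show that no two components share a site. For $s,s'\in[0,\frac15]$,
$$
\psi(s)+\psi(s')-\psi(s+s')=\frac{ss'(2+s+s')}{(1+s)(1+s')(1+s+s')}\ge ss'.
$$
If components $j$ and $j'$ shared a site, that site's term would be at least
$$
\frac{\omega^2w_jw_{j'}}8\int\phi(\xi)^2\phi(\xi-u_j)\phi(\xi-u_{j'})\,d\xi=\Omega(\omega^2/\sigma^3).
$$
This exceeds $\omega^2\tau^2$, a contradiction. ∎

### D.3 Encoding Subset Sum at the Boundary

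**Lemma 5.** *There are $\omega=2^{-O(B)}$, a vector $\mathbf y_1$ and a number $R_1$, with $\|\mathbf y_1\|_2,|R_1|\le2^{O(B)}$, such that every $S$ with $|S|=q$ satisfies*
$$
\Big|R_{\mathbf y_1}(\theta_S)-R_1-\omega^2\Big\|\sum_{i\in S}\mathbf v_i\Big\|_2^2\Big|\le\frac{\omega^2}{40\nu}.
$$
*The supports of $\mathbf y_0$ and $\mathbf y_1$ are at least $\ell$ apart.*

*Proof.* **Step 1: one site at a time.** Choose a real vector $\mathbf h_i$, supported on $\{0,\dots,r-1\}$, such that the convolution $g_i=k_{\zeta_i}*\mathbf h_i$ equals $\mathbf v_i$ on that set. This is an $r\times r$ Toeplitz system, with quadratic form $\int_0^1\mu_{\zeta_i}|\hat{\mathbf h}|^2$. We bound its least eigenvalue.

If $\|\mathbf h\|_2=1$, then $\sup|\hat{\mathbf h}|\ge1$. Lagrange interpolation at $r$ points with spacing $\sigma/r$ therefore gives, for every $\xi$,
$$
\sum_{a=0}^{r-1}|\hat{\mathbf h}(\xi+a\sigma/r)|^2\ge(\sigma/r)^{O(r)}.
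$$
Integrate over $\xi\in[\zeta_i,\zeta_i+\sigma/r]$, and use $\mu_{\zeta_i}\ge1$ on $[\zeta_i,\zeta_i+\sigma]$. The least eigenvalue is at least $(\sigma/r)^{O(r)}\ge2^{-O(B)}$. So $\mathbf h_i$ exists and has norm $2^{O(B)}$.

**Step 2: one vector for all sites.** Let $J=\{0,\dots,\ell-1\}$ and $\kappa=\nu^5$. For $\zeta\in\{\pm\zeta_i\}$, let $E_\zeta\subset\mathbb C^J$ consist of the vectors $P(t)e^{2\pi i\zeta t}$ with $P$ a polynomial of degree less than $\kappa$.

These $2d$ spaces are nearly orthogonal. By Markov's polynomial inequality, $|P|$ is at least half its maximum over $[0,\ell-1]$ on an interval of length $\Omega(\ell/\kappa^2)$. So a unit vector in $E_\zeta$ has $\sup|P|^2=O(\kappa^2/\ell)$.

For two such polynomials, the real and imaginary parts of $P\bar Q$ have $O(\kappa)$ monotone pieces. Their total variation is thus $O(\kappa^3/\ell)$. For $\zeta\ne\zeta'$, the partial sums of $e^{2\pi i(\zeta-\zeta')t}$ are $O(d)$. Summation by parts shows that unit vectors from different spaces have inner product $O(d\kappa^3/\ell)=O(\nu^{-2})$.

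Take an orthonormal basis of each space. The joint Gram matrix is then within $O(1/\nu)$ of the identity. Hence there is $\mathbf h\in\mathbb C^J$, of norm $2^{O(B)}$, such that
$$
\mathbf h-\mathbf h_i\perp E_{\zeta_i}+E_{-\zeta_i}\qquad\text{for every }i.
$$
These conditions are invariant under conjugation, so we may take $\mathbf h$ real.

The $\kappa$-th derivative of $e^{-2\pi^2\sigma^2t^2}$ is bounded by $(2\pi\sigma\sqrt\kappa)^\kappa$, by its Fourier representation. Any translate of this function is therefore approximated on $J$ by a Taylor polynomial of degree less than $\kappa$, with error at most
$$
\big(2\pi e\sigma\ell/\sqrt\kappa\big)^\kappa=\big(2\pi e/\sqrt\nu\big)^\kappa,
$$
which is negligible. So every translate of $k_{\zeta_i}$, restricted to $J$, is negligibly far from $E_{\zeta_i}+E_{-\zeta_i}$. It follows that $k_{\zeta_i}*\mathbf h\approx g_i$ uniformly on $\mathbb Z$, for every $i$.

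Let $p=n-r$. The shifted vectors $\mathbf h_i(\cdot-p)$ are supported on the last $\ell$ coordinates. The same argument gives $\mathbf h'$, supported on those coordinates, with $k_{\zeta_i}*\mathbf h'\approx g_i(\cdot-p)$ for every $i$.

**Step 3: the two ends cancel.** Let $\mathbf u=\mathbf h+\mathbf h'$, and let $K_i$ be the kernel matrix of $k_{\zeta_i}$. On the window,
$$
K_i\mathbf u\approx g_i+g_i(\cdot-p).
$$
The tail of $g_i$ outside $[-\ell,\ell]$ is negligible. So, for $i\ne j$,
$$
\langle K_i\mathbf u,K_j\mathbf u\rangle\approx\sum_{t\ge0}g_i(t)g_j(t)+\sum_{t<r}g_i(t)g_j(t)=\sum_{t\in\mathbb Z}g_i(t)g_j(t)+\langle\mathbf v_i,\mathbf v_j\rangle.
$$
By Parseval's identity, the sum over $\mathbb Z$ equals $\int_0^1\mu_{\zeta_i}\mu_{\zeta_j}\hat{\mathbf h}_i\overline{\hat{\mathbf h}_j}$, which is negligible. Hence
$$
\langle K_i\mathbf u,K_j\mathbf u\rangle\approx\langle\mathbf v_i,\mathbf v_j\rangle\qquad(i\ne j).
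$$

Now expand $(I+\omega K_{\theta_S})^{-1}$ to second order. Up to a negligible error and a remainder of at most $(\omega q/\sigma)^3\|\mathbf u\|_2^2$,
$$
R_{\mathbf u}(\theta_S)=\|\mathbf u\|_2^2+\sum_{i\in S}\beta_i+\omega^2\Big\|\sum_{i\in S}\mathbf v_i\Big\|_2^2,
$$
where
$$
\beta_i=-\omega\,\mathbf u^\top K_i\mathbf u+\omega^2\big(\|K_i\mathbf u\|_2^2-\|\mathbf v_i\|_2^2\big).
$$
The vector $\mathbf u$ does not depend on $\omega$. So some $\omega=2^{-O(B)}$ makes the remainder at most $\omega^2/(80\nu)$.

**Step 4: removing the linear terms.** Let $\beta=\min_i\beta_i$. Let $\mathbf z_{\mathbf a}$ be the packet at $n/4$ with $a_i^2=(\beta_i-\beta)/\gamma_0$. Since $\gamma_0\ge\omega$, its norm is $2^{O(B)}$. By (10),
$$
R_{\mathbf z_{\mathbf a}}(\theta_S)\approx\|\mathbf z_{\mathbf a}\|_2^2+q\beta-\sum_{i\in S}\beta_i.
$$
By (L1), the lemma holds with $\mathbf y_1=\mathbf u+\mathbf z_{\mathbf a}$ and $R_1=\|\mathbf y_1\|_2^2+q\beta$. ∎

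### D.4 Final Reduction

*Proof of Theorem 5.* Choose $\tau=2^{-O(B)}$, at most $\frac1{10}$, so that moving $\theta$ coordinatewise by $\tau$ changes $R_{\mathbf y_1}$ by at most $\omega^2/20$. Then choose $\delta=2^{-O(B)}$ with
$$
\delta^2(|R_1|+1)\le\omega^2\tau^2/2.
$$
Put $\mathbf y=\mathbf y_0+\delta\mathbf y_1$ and $V=R_0+\delta^2R_1$. By (L1), $R_{\mathbf y}\approx R_{\mathbf y_0}+\delta^2R_{\mathbf y_1}$. All negligible errors are $o(\delta^2\omega^2)$.

If the formula is satisfiable, Lemmas 4 and 5 give some $\theta_S$ with
$$
R_{\mathbf y}(\theta_S)\le V+0.1\,\delta^2\omega^2.
$$

Suppose it is unsatisfiable, and take any $\theta$. There are two cases.

- If $R_{\mathbf y_0}(\theta)>R_0+\omega^2\tau^2/2$, then $R_{\mathbf y_1}\ge0$ gives $R_{\mathbf y}(\theta)\ge V+\delta^2$, up to a negligible error.
- Otherwise, Lemma 4 places $\theta$ within $\tau$ of some $\theta_S$. The integer vector $\sum_{i\in S}\mathbf v_i$ is nonzero. By Lemma 5 and the choice of $\tau$, $R_{\mathbf y_1}(\theta)\ge R_1+0.9\,\omega^2$.

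In both cases,
$$
R_{\mathbf y}(\theta)\ge V+0.8\,\delta^2\omega^2.
$$

Now use the data $A\mathbf y$ for a scalar $A$. The objective becomes
$$
\mathcal L(K_\theta)=A^2\omega R_{\mathbf y}(\theta)+\lambda n\log\varepsilon+\lambda\log\det(I+\omega K_\theta),
$$
and the last term lies in $[0,nq]$. Some $A=2^{O(B)}$ therefore separates the optimal values in the two cases by at least 10. A gap of 9 remains after the data are rounded to $O(B)$ bits. So evaluating a 1-optimal solution decides satisfiability.

The data and the threshold can be computed to this precision in time polynomial in $n$. This requires only linear systems with condition number $2^{O(B)}$, and the number $\gamma_0$, which is given by a geometrically convergent power series in $\omega$. The instance has $b=\Theta(B)$, and $B^2/\log B=\Theta(\nu)$.

For part 1, take $n=16\ell$. Then $n$ and $1/m$ are polynomial in $b$. For part 2, take $n=2^B$. In each case the stated running time would decide satisfiability in time $2^{o(\nu)}$.

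For part 3, leave the digits unpacked. The vectors $\mathbf v_i$ then have at most $2\nu$ coordinates, each of size $O(\nu)$. Use one window of $16\ell$ observations for each coordinate, with $\ell$ missing times between consecutive windows. The kernel matrix is block diagonal up to a negligible error.

Each coordinate on its own satisfies (9) with $r=1$ and $B=\lceil\log_2\nu\rceil$. Apply Lemma 5 in each window, with a common sufficiently small $\omega$. Let $\mathbf y_1$ and $R_1$ be the sums of the resulting vectors and numbers. The conclusion of Lemma 5 then holds for the full vectors $\mathbf v_i$, with error at most $\omega^2/20$ plus a negligible term.

Place $\mathbf y_0$ in the first window and finish as above. All parameters are now bounded by $2^{O(B)}=\nu^{O(1)}$, and the reduction runs in polynomial time. ∎
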